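\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\tl}{\underline{t}}
\newcommand{\tu}{\bar{t}}
\newcommand{\qs}{q^{\mathrm{sep}}}
\newcommand{\qp}{q^{\mathrm{pool}}}
\newcommand{\ssep}{\sigma^{\mathrm{sep}}}

\title{A Short Proof of a Corrected Uniqueness Theorem\\ for Subsidized Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Candelas, Immorlica and Lucier (2026) study firms that subsidize a consumer's inspection costs. Their main theorem says that forward induction selects one symmetric equilibrium outcome: low types go uninspected, middle types separate, and any remaining high types pool at the full subsidy. We give a short proof, for two or more firms and any atomless prior with full support, that applies one deviation lemma twice. The printed statement needs two conditions, which the original proof uses but which do not follow from its definitions. The refinement must exclude types that would lose money if inspected, and the loss-making subsidies offered in equilibrium must not fill an interval. We show by example that the theorem is false if either condition is dropped.
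\end{abstract}

\section{Introduction}

A firm can move up a buyer's search order by paying her to look. Candelas, Immorlica and Lucier (2026), henceforth CIL, model this as a signaling game. Each firm privately knows the probability that its product suits the consumer, and offers to cover part of her inspection cost. The game has many equilibria. CIL's main result, their Theorem~2, is that a forward-induction refinement leaves only one outcome, that of their \emph{reasonable equilibrium}.

We ask two questions. How little is needed to prove this theorem? And exactly which hypotheses does it require?

Sections~\ref{sec:sorting} and~\ref{sec:unique} answer the first question. Their central tool is a lower bound on each type's equilibrium profit, obtained from a single deviation. The bound holds whether the deviation is on or off the equilibrium path, so we never have to locate the gaps in the subsidy policy. One application shows that every type above a threshold is inspected. A second shows that inspected types pool only at the full subsidy. These two facts determine how often each type is inspected, and the envelope formula then determines what it pays.

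CIL's proof, the only other one we know, shows that the consumer's index is monotone off the path, that a gap lies above each interior pool, and that the policy has no interior jumps. It also solves a differential equation, computes inspection probabilities from order statistics and binomial mixtures, and differentiates an auxiliary ratio to locate the top pool. We need none of these steps, and we rely on none of CIL's lemmas.

Section~\ref{sec:examples} answers the second question. \emph{Read literally, CIL's theorem is false}, for two separate reasons. Both involve \emph{loss-making} subsidies, which cost a firm more than an inspection is worth to it. First, the printed refinement lets the consumer attribute any deviation to the worst type, even when that type would lose money if inspected. Second, uninspected firms can offer loss-making subsidies for free, and can thereby put every deviation on the path. CIL's proof treats both possibilities as excluded. We exclude the first as they do, and the second under a weaker condition than theirs. We therefore obtain the theorem in the full generality in which they argue it.

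\paragraph{Relation to the literature.}
The model, the selected outcome, and the two deviations that we test are due to CIL. The consumer's index rule is Weitzman's (1979), and we derive it by the accounting argument of Kleinberg, Waggoner and Weyl (2016). Our way of breaking a pool is the standard single-crossing argument for the D1 criterion (Banks and Sobel, 1987; Cho and Kreps, 1987). Cho and Sobel (1990) use that argument to confine pooling to the highest signal, and Ramey (1996) extends their uniqueness result to a continuum of types. Those papers have one sender, whereas here a signal's reward depends on what rivals offer, so we argue directly. Recovering payments from winning probabilities is standard in auction theory (Myerson, 1981), as is the jump to a bid cap (Che and Gale, 1998; Gavious, Moldovanu and Sela, 2002). What we add is the shorter route and the two counterexamples.

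\section{Environment}\label{sec:env}

There are $n\ge2$ firms. Their private types are drawn independently from an atomless distribution $F$ with support $[0,1]$. A firm of type $t$ matches the consumer with probability $t$. The consumer values a match at $u>0$, and learns whether a firm matches by inspecting it at cost $c>0$. Firms simultaneously post subsidies in $[0,c]$. When a firm posting $s$ is inspected, the consumer bears cost $c-s$, the firm pays $ps$, and the firm earns $1$ if it matches. We assume $p>0$ and, with CIL, $pc<1+pu$.\footnote{CIL's formulas presuppose that $p>0$ and that $F$ has no atoms. We do not need a density.}

\subsection{Strategies and Equilibrium Concept}

All firms use a measurable policy $\sigma:[0,1]\to[0,c]$. A subsidy is \emph{on path} if some type offers it. On seeing $s$, the consumer holds a belief $\mu(s)$ about the firm's type, with mean $\tau(s)$. On path, $\mu(s)$ is concentrated on the types that offer $s$, and it is the conditional prior when they have positive probability. The consumer draws up an ordered list of some of the firms, possibly at random, and inspects them until one matches. Her policy is \emph{exchangeable}: it does not depend on the firms' labels.

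The \emph{attention} $q(s)$ is the probability that a firm offering $s$ is inspected when its rivals follow $\sigma$. In an \emph{equilibrium}, the consumer's lists are optimal given $\mu$, and $\sigma(t)$ maximizes $(t-ps)q(s)$ for every $t$. Write
\[
Q(t)=q(\sigma(t)),\qquad U(t)=(t-p\sigma(t))\,Q(t),
\]
and call type $t$ \emph{inspected} if $Q(t)>0$. Since $s=0$ is available, $U\ge0$. Hence $U(0)=0$, and every inspected type has $p\sigma(t)\le t$.

The \emph{index} of a subsidy is
\[
r(s)=u-\frac{c-s}{\tau(s)}.
\]
As in CIL, a firm with $\tau(s)=0$ has index $-\infty$ and is not inspected.

\subsection{Equilibrium Refinement}

Fix an equilibrium. A \emph{continuation} consists of beliefs that agree with $\mu$ on path, together with an exchangeable optimal policy for the consumer. An off-path subsidy $s$ is \emph{tempting} if, in some continuation, it gives some type $t$ strictly more than $U(t)$. Type $t$ is \emph{dominated} by type $b$ at $s$ if
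\begin{equation}\label{eq:dom}
(t-ps)\,a\ge U(t)\quad\Longrightarrow\quad (b-ps)\,a>U(b)
\end{equation}
for every attention level $a$ that $s$ receives in some continuation.

\begin{definition}\label{def:ref}
An equilibrium \emph{passes the refinement} if, at each tempting off-path subsidy $s$, the support of $\mu(s)$ contains (i) no type $t<ps$, and (ii) no dominated type.
\end{definition}

Clause (ii) is the test in CIL's Definitions 2 and 3. Clause (i) is what they call ruling out negative margins (their Appendix C.2). It follows from their test when payoffs are compared only across continuations in which $s$ is inspected, which is how they apply it: a type $t<ps$ then always earns less than $0\le U(t)$. Testing only tempting subsidies is the usual proviso against excluding every type, and it makes the refinement easier to pass. Thus an equilibrium that fails Definition~\ref{def:ref} also fails the refinement as CIL apply it.

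Our other condition concerns the set of loss-making offers,
\[
L=\{\sigma(t):\ p\sigma(t)>t\}.
\]

\begin{assumption}\label{as:L}
The set $L$ contains no nondegenerate interval.
\end{assumption}

CIL use the stronger property $L=\emptyset$. The proof of their Claim~2 (Appendix A.1) asserts $t-p\sigma(t)\ge0$ for all $t$, although optimality implies this only for inspected types. Assumption~\ref{as:L} holds if firms avoid weakly dominated subsidies. It also holds if the uninspected types use only countably many subsidies.

\section{Sorting and Search}\label{sec:sorting}

The two lemmas of this section hold in every equilibrium.

\subsection{Subsidy Monotonicity}

\begin{lemma}\label{lem:mono}
$Q$ is weakly increasing, $U(t)=\int_0^tQ(x)\,dx$, and $\sigma$ is weakly increasing on the inspected types.
\end{lemma}

\begin{proof}
Let $t<x$. Neither type gains by imitating the other, so
\[
(x-t)Q(t)\le U(x)-U(t)\le (x-t)Q(x).
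\]
Thus $Q$ is weakly increasing, and summing over fine partitions gives the integral. If $Q(t)>0$ and $\sigma(x)<\sigma(t)$, then by offering $\sigma(x)$ type $t$ would strictly raise its nonnegative margin without losing attention.
\end{proof}

\subsection{Consumer Search}

Imagine that all match outcomes are drawn before search begins. Fix a firm, and let $M$ be the maximum of $0$ and the indices of those rivals that match. Rivals are on path, so $M$ has the same distribution in every continuation.

\begin{lemma}\label{lem:search}
In every continuation, almost surely, a firm offering $s$ is inspected if $M<r(s)$ and is not inspected if $M>r(s)$.
\end{lemma}

\begin{proof}
We may assume $\tau(s)>0$. An inspection at subsidy $s_j$ has expected net value $u\tau(s_j)-(c-s_j)=\tau(s_j)r(s_j)$. So the consumer's payoff from a list is the expected index of the first listed firm that matches, counted as $0$ if there is none. For each pattern of matches, this index is at most the maximum of $0$ and the indices of all matching firms. Listing the firms with nonnegative index in descending order attains the bound for all patterns at once. Hence an optimal list attains it for every pattern that she thinks has positive probability.

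Almost surely each rival has $0<\tau<1$, because $F$ is atomless. Then she thinks that every pattern in which our firm matches has positive probability. In such a pattern, search must end at our firm if $M<r(s)$, and cannot if $M>r(s)$. Whether the firm is reached does not depend on its own match outcome.
\end{proof}

With positive probability no rival matches, and then $M=0$. Therefore
\begin{equation}\label{eq:sign}
r(s)>0\ \Longrightarrow\ q(s)>0\ \Longrightarrow\ r(s)\ge0.
\end{equation}

\section{Equilibrium Uniqueness Under Refinement}\label{sec:unique}

\subsection{The Reasonable Outcome}

Let $h(x)=1-\int_x^1t\,dF(t)$. This is the probability that a given rival does not both have type above $x$ and match. It is positive, continuous and strictly increasing, with $h(1)=1$. Define
\[
\qs(x)=h(x)^{n-1},\qquad \qp(x)=\frac1n\sum_{k=0}^{n-1}h(x)^k .
\]
Both are strictly increasing, and $\qs\le\qp$ with equality only at $1$. The lower cutoff is
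\[
\tl=\frac{pc}{1+pu},\qquad\text{so that}\qquad u\tl+\tl/p=c\quad\text{and}\quad 0<\tl<\min\{pc,1\}.
\]
For $x\in[\tl,1]$ put
\[
W(x)=\int_{\tl}^x\qs(y)\,dy,\qquad
\ssep(x)=\frac1p\Bigl(x-\frac{W(x)}{\qs(x)}\Bigr),\qquad
H(x)=(x-pc)\,\qp(x)-W(x).
\]
The continuous function $H$ is negative for $x\le pc$. It is strictly increasing for $x\ge pc$, since $pc\le x<y$ gives
\[
H(y)-H(x)\ge(y-x)\,\qp(y)-\int_x^y\qs(z)\,dz>0.
\]
So exactly one $\tu\in(\tl,1]$ satisfies
\begin{equation}\label{eq:top}
H(\tu)\le0,\quad\text{with equality if }\tu<1.
\end{equation}

\begin{definition}\label{def:out}
An equilibrium induces the \emph{reasonable outcome} if the following hold.
\begin{itemize}
\item Types $t<\tl$ are not inspected.
\item Types $t\in(\tl,\tu)$ offer $\ssep(t)$ and receive attention $\qs(t)$.
\item Types $t>\tu$ offer $c$ and receive attention $\qp(\tu)$.
\item Almost surely, the consumer inspects the firms with types above $\tl$ in descending order of subsidy, with uniform tie-breaking, until one matches.
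\end{itemize}
\end{definition}

This is CIL's outcome.\footnote{CIL print the lower cutoff as $pc/(1+p)$, which is its value when $u=1$. Their binomial expression for $\qp$ sums to $(1-h^n)/(n(1-h))$, which equals ours.} It leaves free the choices of the two cutoff types and the subsidies of firms that are never inspected.

\begin{theorem}\label{thm:main}
In the environment of Section~\ref{sec:env}, with the refinement of Definition~\ref{def:ref}:
\begin{enumerate}
\item[(a)] Every equilibrium that satisfies Assumption~\ref{as:L} and passes the refinement induces the reasonable outcome.
\item[(b)] There is an equilibrium with $L=\emptyset$ that passes the refinement.
\end{enumerate}
\end{theorem}

Part (a) is the corrected form of CIL's Theorem~2. Part (b) shows that it is not vacuous, and is verified in Appendix~\ref{app:exist}.

\subsection{Equilibrium Selection}

The refinement enters the proof only through the next lemma. It gives a condition under which type $b$ must earn at least what it would get by offering $s$ and being taken for type $\theta$.

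\begin{lemma}[Deviation bound]\label{lem:dev}
Fix an equilibrium that passes the refinement, a subsidy $s\notin L$, a type $b$, and $\theta\in(0,1]$. Suppose that \eqref{eq:dom} holds for all $a\ge0$ and all $t$ with $ps\le t<\theta$. Then
\[
U(b)\ \ge\ (b-ps)\,\Pr\Bigl\{M<u-\frac{c-s}{\theta}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Suppose not. Then $b>ps$, and by Lemma~\ref{lem:search} type $b$ strictly gains from $s$ in every continuation whose belief at $s$ has mean at least $\theta$. We reach a contradiction by showing that the equilibrium belief $\mu(s)$ is concentrated on $[\theta,1]$.

If $s$ is off path, the belief that puts all mass on type $1$ shows that $s$ is tempting. Clause (i) then excludes the types below $ps$, and clause (ii) excludes the other types below $\theta$.

If $s$ is on path, a type $t$ that offers it has $t\ge ps$, because $s\notin L$. Were $t<\theta$, then \eqref{eq:dom} with $a=q(s)$ would give $b$ a profitable deviation.
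\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
\emph{Step 1: every type $b>\tl$ is inspected.}
By Assumption~\ref{as:L}, choose $s\notin L$ with $\tl<ps<\min\{b,pc\}$. Apply Lemma~\ref{lem:dev} with $\theta=ps$, for which its hypothesis is vacuous. The inequality $ps>\tl$ is equivalent to $u-(c-s)/(ps)>0$. Hence $U(b)\ge(b-ps)\Pr\{M=0\}>0$.

\medskip\noindent\emph{Step 2: no two inspected types share a subsidy $s<c$.}
Suppose two do. By Lemma~\ref{lem:mono}, all types between them also offer $s$, so $s$ is offered with positive probability. Every type in this pool is at least $ps$ and $F$ is atomless, so $\tau(s)>ps$. Pick a type $b\ge\tau(s)$ in the pool.

Let $a^+=\Pr\{M\le r(s)\}$. By Lemma~\ref{lem:search}, a firm offering $s$ is inspected only when $M\le r(s)$. With positive probability all its rivals offer $s$ and match. Then $M=r(s)$ by \eqref{eq:sign}, but the firm is inspected only if it is listed first, which has probability at most $1/n$. Thus $q(s)<a^+$. By Assumption~\ref{as:L}, we can choose $s'\in(s,c)\setminus L$ so close to $s$ that
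\begin{equation}\label{eq:gain}
(b-ps')\,a^+>(b-ps)\,q(s)=U(b).
\end{equation}

We apply Lemma~\ref{lem:dev} at $s'$ with $\theta=b$. To check its hypothesis, let $ps'\le t<b$ and $(t-ps')a\ge U(t)$. Since $U(t)\ge(t-ps)q(s)>(t-ps')q(s)$, we have $a>q(s)$. Therefore
\[
(b-ps')\,a\ \ge\ U(t)+(b-t)\,a\ >\ (t-ps)\,q(s)+(b-t)\,q(s)=U(b),
\]
as required. Now $s'>s$ and $b\ge\tau(s)$ give $u-(c-s')/b>r(s)$. The lemma therefore yields $U(b)\ge(b-ps')a^+$, which contradicts \eqref{eq:gain}.

\medskip\noindent\emph{Step 3: attention.}
Let $t_1$ be the infimum of the inspected types that offer $c$, or $1$ if there are none. Such types are at least $pc$, so $t_1>\tl$. By Lemma~\ref{lem:mono}, all types above $t_1$ offer $c$, and their index is $u$.

By Step 2, an inspected type $t<t_1$ is revealed by its subsidy. Its index and its margin are both nonnegative, so
\[
c\le ut+\sigma(t)\le ut+t/p,\qquad\text{that is,}\qquad t\ge\tl .
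\]
Thus types below $\tl$ are not inspected, and their indices are at most $0$ by \eqref{eq:sign}. On $(\tl,t_1)$ all types are inspected, by Step 1, and $\sigma$ is strictly increasing. There the index $u-(c-\sigma(t))/t$ is nonnegative and strictly increasing, so it lies in $(0,u)$.

Lemma~\ref{lem:search} and exchangeability now give the search order in Definition~\ref{def:out}. A type $t\in(\tl,t_1)$ is inspected exactly when no higher rival matches, so $Q(t)=\qs(t)$. For a type $t>t_1$, break ties by ordering all $n$ firms uniformly at random. The firm's number of predecessors is uniform on $\{0,\dots,n-1\}$. Each of them independently blocks it, by offering $c$ and matching, with probability $1-h(t_1)$. Hence $Q(t)=\qp(t_1)$.

\medskip\noindent\emph{Step 4: subsidies and the upper cutoff.}
By Lemma~\ref{lem:mono}, $U=W$ on $[\tl,t_1]$. Solving $U=(t-p\sigma)Q$ for $\sigma$ gives $\sigma=\ssep$ on $(\tl,t_1)$. If $t_1<1$, then $U(t)=(t-pc)\qp(t_1)$ for $t>t_1$, and continuity of $U$ gives $H(t_1)=0$. If $t_1=1$, then $W(t)=U(t)\ge(t-pc)\qs(t)$ on $(\tl,1)$, and letting $t\uparrow1$ gives $H(1)\le0$. In both cases $t_1$ satisfies \eqref{eq:top}, so $t_1=\tu$.
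\end{proof}

\section{Discussion: Both Corrections Are Needed}\label{sec:examples}

Each example below contradicts CIL's Theorem~2 as printed. The first satisfies Assumption~\ref{as:L} but violates clause (i). The second passes the refinement but violates Assumption~\ref{as:L}.

\begin{example}
Take CIL's zero-subsidy equilibrium. Every type offers $0$, and the consumer attributes any positive subsidy to type $0$ and does not inspect it. Here $L=\emptyset$, and the outcome is not the reasonable one. In the equilibrium's own continuation, any $s>0$ receives attention $a=0$. This gives type $0$ exactly $U(0)=0$ and gives no type a strict gain. So type $0$ is not dominated by another type, nor by its equilibrium payoff. The equilibrium passes clause (ii), and it passes CIL's Definitions 2 and 3 as written.
\end{example}

\begin{example}
Let $n=2$, $p=u=1$ and $c=59/128$, and let $F$ be uniform. Then $\qs(t)=h(t)=(1+t^2)/2$ and $\tl=59/256<1/4$. Consider
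\[
\sigma(t)=
\begin{cases}
2t, & 0\le t<1/8,\\[2pt]
1/4, & 1/8\le t\le1/4,\\[2pt]
t-\dfrac{1}{h(t)}\displaystyle\int_{1/4}^t h(x)\,dx, & 1/4<t\le1.
\end{cases}
\]
The last branch equals $1/4+\int_{1/4}^t(1-h(x)/h(t))\,dx$, so it is strictly increasing. Also $\sigma(1)=1-69/128=c$. Thus $\sigma$ is continuous, weakly increasing and onto $[0,c]$.

The index $r(s)$ has the sign of $\tau(s)+s-c$. For $s<1/4$ we have $\tau(s)+s=3s/2<c$. At $s=1/4$ we have $\tau(s)+s=3/16+1/4=56/128<c$. For $s>1/4$ we have $\tau(s)+s>1/2>c$, and the index is strictly increasing. So when the consumer searches optimally, $Q(t)=0$ for $t\le1/4$ and $Q(t)=h(t)$ for $t>1/4$. By construction $U(t)=\int_0^tQ$. Since $Q$ is weakly increasing, a type $t$ that imitates $x$ earns $U(x)+(t-x)Q(x)\le U(t)$. There are no other deviations, so this is an equilibrium.

No subsidy is off path, so the equilibrium survives \emph{every} restriction on off-path beliefs. Yet the types in $(59/256,\,1/4]$ are never inspected, and the outcome is not the reasonable one. Here $L=(0,1/4]$.
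\end{example}

\section{Concluding Remarks}

Under the two conditions above, forward induction does two things in this market. It lets every type above $\tl$ obtain attention, and it lets a good type outbid any inspected pool below the cap. Both follow from Lemma~\ref{lem:dev}, and the rest of the outcome follows from the envelope formula. The conditions matter because an offer that is never taken up is free to make. We have not examined CIL's results on welfare and platform pricing.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Banks, J. S., and J. Sobel (1987). Equilibrium selection in signaling games. \emph{Econometrica} 55, 647--661.
\item Candelas, S., N. Immorlica, and B. Lucier (2026). Subsidizing sequential search. arXiv:2605.28985, version of May 2026.
\item Che, Y.-K., and I. L. Gale (1998). Caps on political lobbying. \emph{American Economic Review} 88, 643--651.
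\item Cho, I.-K., and D. M. Kreps (1987). Signaling games and stable equilibria. \emph{Quarterly Journal of Economics} 102, 179--221.
\item Cho, I.-K., and J. Sobel (1990). Strategic stability and uniqueness in signaling games. \emph{Journal of Economic Theory} 50, 381--413.
\item Gavious, A., B. Moldovanu, and A. Sela (2002). Bid costs and endogenous bid caps. \emph{RAND Journal of Economics} 33, 709--722.
\item Kleinberg, R., B. Waggoner, and E. G. Weyl (2016). Descending price optimally coordinates search. arXiv:1603.07682.
\item Myerson, R. B. (1981). Optimal auction design. \emph{Mathematics of Operations Research} 6, 58--73.
\item Ramey, G. (1996). D1 signaling equilibria with multiple signals and a continuum of types. \emph{Journal of Economic Theory} 69, 508--531.
\item Weitzman, M. L. (1979). Optimal search for the best alternative. \emph{Econometrica} 47, 641--654.
\end{list}}

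\appendix
\section{Omitted Proof for Section~\ref{sec:unique}}\label{app:exist}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\sigma$ equal $0$ below $\tl$, $\ssep$ on $[\tl,\tu]$, and $c$ above $\tu$. The identity
\[
p\,\ssep(t)=\tl+\int_{\tl}^t\Bigl(1-\frac{\qs(x)}{\qs(t)}\Bigr)dx
\]
shows that $\ssep$ is continuous and strictly increasing, from $\tl/p$ to $\bar s:=\ssep(\tu)$. The sign of $\bar s-c$ is that of $(\tu-pc)\qs(\tu)-W(\tu)$. If $\tu=1$, this quantity is $H(1)\le0$. If $\tu<1$, then $\tu>pc$ and the quantity is less than $H(\tu)=0$. So $\sigma$ is feasible, $\bar s<c$ whenever there is a top pool, and $L=\emptyset$.

On path, beliefs follow Bayes' rule. Off path, let the consumer believe in type $\tl$ at subsidies below $\tl/p$, and in type $1$ at subsidies above $\bar s$. She lists the firms with nonnegative index in descending order of index, with uniform tie-breaking. This is optimal by the proof of Lemma~\ref{lem:search}. Subsidies below $\tl/p$ have negative index, and the index rises strictly from $0$ along the separating branch. As in Step 3, $Q$ equals $0$ below $\tl$, $\qs$ on $[\tl,\tu]$, and $\qp(\tu)$ above $\tu$. So $Q$ is weakly increasing, and $U(t)=\int_0^tQ$ by the definition of $\ssep$ and by \eqref{eq:top}. A type $t$ that imitates $x$ therefore earns $U(x)+(t-x)Q(x)\le U(t)$.

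An off-path $s<\tl/p$ receives no attention, so it is not profitable. The belief at $s$ satisfies clause (i), since $\tl>ps$. It satisfies clause (ii), since \eqref{eq:dom} fails for $t=\tl$ and $a=0$, whatever $b$ is.

An off-path $s>\bar s$ receives attention at most $\qs(\tu)$ in every continuation. This is trivial if $\tu=1$. Otherwise $s<c$, so its index is below the top pool's index $u$, and Lemma~\ref{lem:search} gives the bound. Type $t$ thus earns at most $\max\{0,(t-p\bar s)\qs(\tu)\}\le U(t)$. Hence $s$ is neither profitable nor tempting.
\end{proof}

\end{document}
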